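\documentclass[11pt,onecolumn,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\te}{\tilde\varepsilon}
\newcommand{\emin}{\varepsilon_{\min}}
\newcommand{\emax}{\varepsilon_{\max}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for\\ Compressed Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Schnass and Teixeira that the Iterative compressed-Thresholding and K-Means (IcTKM) algorithm locally recovers an incoherent dictionary from noisy sparse signals. The existing proof splits the atom update into four sums and imports the analysis of three of them from an earlier paper. We instead shrink the update in the direction of the generating atom. After this rescaling a single Bernstein inequality shows that an iteration contracts, and no perturbation theory for projections is needed. The one fact we use about random subdictionaries is proved in a few lines. The convergence radius is unchanged, the other constants are kept or improved, and two hypotheses of the exact statement turn out to be superfluous.
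\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Many classes of high-dimensional signals are \emph{sparse} in a dictionary. This means that there is a $d\times K$ matrix $\Phi$ with unit-norm columns, the \emph{atoms}, such that each signal is close to a combination of $S\ll d$ atoms. \emph{Dictionary learning} is the task of finding $\Phi$ from $N$ such signals. It goes back to Olshausen and Field, \cite{olsfield96}, and its most popular algorithms alternate between sparse approximation and an update of the dictionary, \cite{ahelbr06}. Local guarantees for schemes of this type can be found in \cite{aganjaneta13,argemamo15,sc15}.

One of the cheapest such schemes is the Iterative Thresholding and K-residual Means (ITKrM) algorithm of Schnass, \cite{sc15}. Its cost is usually dominated by the $KN$ inner products between atoms and signals. Schnass and Teixeira, \cite{scte18}, proposed to compute these after a fast Johnson-Lindenstrauss (JL) embedding into $m<d$ dimensions, and called the resulting algorithm IcTKM. They proved that it reaches a target error $\te$ in $O(\log(1/\te))$ iterations from any dictionary within distance $O(1/\sqrt{\max\{S,\log K\}})$ of $\Phi$, even if $m$ exceeds $S$ only by logarithmic factors.

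Their proof is spread over two papers. The update is split into four sums, each with its own concentration inequality. The first sum accounts for thresholding errors and is handled in \cite{scte18} by balancing eight auxiliary thresholds. The other three are the subject of Lemmata B.6--B.8 in \cite{sc15}. The hardest of them compares the projections onto the spans of a subdictionary and of its perturbation, which involves inverting a perturbed Gram matrix and a conditioning theorem for random subdictionaries, see \cite{tr08}. Later work has aimed at wider validity. Pali and Schnass, \cite{pasc18}, keep the splitting and show that ITKrM contracts on a larger region, provided the current estimate is incoherent and has small operator norm. Ruetz and Schnass, \cite{rusc23}, analyse related algorithms for non-uniformly distributed supports, see also \cite{ru22}. We are not aware of a simplified proof of the theorem in \cite{scte18}.

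\textbf{Main Contribution.} We prove the theorem, in its featured and in its exact form, without using any lemma from \cite{scte18} or \cite{sc15}. The saving comes from three places.
\begin{enumerate}
\item \emph{One sum instead of four.} If the current error is $\eps$, the update of the $k$th atom has to be known to relative precision $\eps$ orthogonally to the generating atom $\phi_k$, but only to constant relative precision along $\phi_k$. We therefore multiply its $\phi_k$-component by $\eps$. One mean, one second moment and one Bernstein inequality then suffice, and the projection onto the generating subdictionary never appears.
\item \emph{A direct conditioning argument.} The bounds for random subdictionaries in \cite{tr08,chda12} rest on decoupling. We draw the atoms one at a time and follow the triangular part of the Gram matrix, which gains one column per step. This needs no decoupling and allows us to prescribe one atom of the support.
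\item \emph{One threshold instead of eight.} Everything that disturbs an embedded inner product is collected in a single subgaussian variable.
\end{enumerate}
Apart from the existence of fast JL embeddings, which is an outside input in \cite{scte18} as well, we quote only the subgaussian tail bound, Bernstein's inequality for vectors and the Golden-Thompson inequality. The exact statement printed in \cite{scte18} needs two provisos: the target error may not be much larger than the convergence radius, as is assumed in its proof, and the quoted JL bound needs an extra term for extremely small failure probabilities. Remarks~\ref{rem:compare} and~\ref{rem:counter} show that neither can be avoided.

Several ingredients are not ours. The comparison with an oracle that knows supports and signs, the calculation of its mean by averaging over the signs, and the use of a vector Bernstein inequality come from \cite{sc15}. Our normalisation step is a variant of Lemma B.10 there. Controlling the mean through the conditioning of the perturbed subdictionary is close to \cite{pasc18}. The average-case analysis of thresholding is from \cite{scva07} and its compressed version from \cite{scte18}. The trace exponential method is due to Ahlswede and Winter, \cite{ahwi02}; see \cite{tr11} for its use with stopped sequences and \cite{chda12} for matrix Chernoff bounds applied to subdictionaries.

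\textbf{Outline.} Section~\ref{sec:notation} fixes the notation and the signal model. Section~\ref{sec:ictkm} recalls the embeddings and the algorithm and states the featured theorem, and Section~\ref{sec:conclusions} concludes. The exact statement is proved in Appendix~\ref{app:exact}, using three lemmata from Appendix~\ref{app:tech}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and Signal Model}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $A^*$ for the adjoint, $\Id$ for the identity and $\preceq$ for the semidefinite order. The columns of $A$ indexed by $I$ form the matrix $A_I$, and $P(A_I)$ is the orthogonal projection onto their span. We read $e^{-1/0}$ as $0$.

A random variable $\xi$ is \emph{subgaussian with parameter} $v$ if $\E e^{t\xi}\le e^{t^2v^2/2}$ for all real $t$, and then $\P(|\xi|>t)\le 2e^{-t^2/(2v^2)}$. A random sign has parameter $1$, and the squared parameters of independent summands add up.

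The \emph{generating dictionary} $\Phi=(\phi_1,\dots,\phi_K)$ has unit-norm atoms in $\R^d$, coherence $\mu=\max_{j\ne k}|\ip{\phi_j}{\phi_k}|$ and $\|\Phi\|^2\le B$. In particular $B\ge1$. As in \cite{scte18}, the training signals are independent copies of
\begin{equation}\label{eq:model}
y=w\,(\Phi x+r),\qquad w=(1+\|r\|^2)^{-1/2},\qquad x(k)=\sigma(k)\,c(p(k)),
\end{equation}
where $c,p,\sigma,r$ are independent. The permutation $p$ and the signs $\sigma\in\{-1,1\}^K$ are uniformly distributed. The noise $r$ is such that $\ip{u}{r}$ is subgaussian with parameter $\rho\|u\|$ for every $u$, whence $\E\|r\|^2\le d\rho^2$. The sequence $c(1)\ge\dots\ge c(K)\ge0$ has unit norm and almost surely satisfies
\[
c(S)-c(S+1)\ge\beta_S\qquad\text{and}\qquad c(S)-c(S+1)\ge\Delta_S\,c(1)
\]
for a sparsity level $S<K$, an \emph{absolute gap} $\beta_S>0$ and a \emph{relative gap} $\Delta_S>0$. Note that $\beta_S\le c(S)\le1/\sqrt S$ and $\Delta_S\le 1$. The \emph{oracle support} $I=p^{-1}(\{1,\dots,S\})$ is a uniformly distributed set of size $S$. By the Cauchy-Schwarz inequality,
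\begin{equation}\label{eq:ybound}
\|y\|\le w\,(\sqrt B+\|r\|)\le\sqrt{B+1}.
\end{equation}

The algorithm below commutes with reordering the atoms and changing their signs. Following \cite{scte18}, we therefore take the input dictionary $\Psi=(\psi_1,\dots,\psi_K)$, which also has unit-norm atoms, to be ordered and signed so as to match $\Phi$, and measure errors by
\[
d(\Psi,\Phi)=\max_k\|\psi_k-\phi_k\|.
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Fast Dictionary Learning via IcTKM}\label{sec:ictkm}

\subsection{Fast Embeddings}

Only two properties of the embedding matter for the analysis. We call a random real matrix $\Gamma$ with $d$ columns a \emph{$(\delta,\eta)$-embedding} if $(1+\delta)\|\Gamma\|^2\le1+d\delta^2$ and if, for every fixed set $\mathcal X\subset\R^d$ of at most $3K^2$ vectors, with probability at least $1-\eta$
\begin{equation}\label{eq:jl}
\big|\,\|\Gamma u\|^2-\|u\|^2\big|\le\delta\|u\|^2\qquad\text{for all }u\in\mathcal X.
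\end{equation}
The identity is a $(0,0)$-embedding. The fast embeddings of \cite{scte18} have the form $\Gamma=\sqrt{d/m}\,\Upsilon D$. Here $\Upsilon$ consists of $m$ distinct rows, chosen uniformly at random, of the unitary cosine or Fourier matrix, and $D$ is an independent diagonal matrix of random signs. In the Fourier case real and imaginary parts count as separate coordinates, as in \cite{krwa11}; for complex inner products see Remark~\ref{rem:complex}. The following statement is a combination of known results.

\begin{theorem}[Fast JL embeddings, \cite{krwa11,brdijura21}]\label{th:jl}
There is an absolute constant $C$ such that for $\delta,\eta\in(0,1/2)$ and $\ell=\log(K/\eta)$ the matrix $\sqrt{d/m}\,\Upsilon D$ is a $(\delta,\eta)$-embedding whenever
\begin{equation}\label{eq:mjl}
m\ge C\,\delta^{-2}\,\ell\,\big(\log^2(\ell/\delta)\log d+\log(1/\eta)\big).
\end{equation}
\end{theorem}

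\begin{proof}
The norm condition follows from $\|\Gamma\|^2\le d/m\le d\delta^2/2$. Let $s=\lceil40\log(24K^2/\eta)\rceil$ and let $Z\le 2s$ be the maximum of $|\frac dm\|\Upsilon u\|^2-1|$ over all $s$-sparse unit vectors $u$. By \cite[Theorem 3.1]{krwa11}, if $Z\le\delta/4$ then \eqref{eq:jl} fails with probability at most $\eta/2$. By \cite[Theorem 1.1]{brdijura21}, for independently drawn rows $\P(Z>\delta/8)\le2e^{-\delta^2m/(C's)}$ as soon as $m\ge C'\delta^{-2}s\log^2(s/\delta)\log(ed)$, with $C'$ absolute. Sampling without replacement does not increase the mean of a convex function of the sample sum, \cite{ho63,grne10}, and $(Z-\delta/8)_+$ is a convex function of $\Upsilon^*\Upsilon$. For distinct rows Markov's inequality thus gives $\P(Z>\delta/4)\le32s\delta^{-1}e^{-\delta^2m/(C's)}\le\eta/2$.
\end{proof}

\subsection{The Algorithm}

Given $\Psi$ and $\Gamma$, \emph{compressed thresholding} assigns to a signal $y$ the set $\hat I$ of the $S$ indices $k$ for which $|\ip{\Gamma\psi_k}{\Gamma y}|$ is largest. The contribution of $y$ to the $k$th atom is
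\begin{equation}\label{eq:residual}
R_k(y)=1_{\{k\in\hat I\}}\,\sign(\ip{\psi_k}{y})\,\big[\Id-P(\Psi_{\hat I})+P(\psi_k)\big]\,y .
\end{equation}
One iteration of IcTKM draws $\Gamma$ and signals $y_1,\dots,y_N$, independently of each other and of the past. It forms the residual means
\[
\bar\psi_k=\frac1N\sum_{n=1}^NR_k(y_n)
\]
and returns the dictionary $\bar\Psi$ with atoms $\bar\psi_k/\|\bar\psi_k\|$. For $\Gamma=\Id$ this is ITKrM. When $k\in\hat I$ the bracket in \eqref{eq:residual} is an orthogonal projection, so $\|R_k(y)\|\le\|y\|$.

\subsection{Convergence Analysis}

We first state the featured result, \cite[Theorem 3.2]{scte18}, with its $O$-notation written out. The assumption made there that the operator norm is $O(K/d)=O(1)$ is expressed by $d\le BK$ and by letting the constants depend on $B$. Theorem~\ref{th:exact} covers general dictionaries and coefficients.

\begin{theorem}\label{th:main}
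For every $B\ge1$ there are constants $c_0,C_0>0$ with the following property. Let $\|\Phi\|^2\le B$ and $d\le BK$. Let the signals follow \eqref{eq:model} with $c(1)=\dots=c(S)=1/\sqrt S$ and Gaussian noise of variance $\rho^2$. Suppose that $\te\in(0,1)$, $\eta\in(0,1/2)$ and $\delta>0$ satisfy
\begin{equation}\label{eq:small}
\max\{\mu,\delta,\rho,\rho\delta\sqrt d\}\le\frac{c_0}{\sqrt{S\log(K^2/\te)}},
\end{equation}
and run IcTKM with fast embeddings and batches of sizes
\begin{equation}\label{eq:mN}
m\ge C_0\,\delta^{-2}\log^4(1/\delta)\log^2(K/\eta),\qquad
N\ge C_0\max\{1,d\rho^2/\te\}\,(K/\te)\log(K/\eta).
\end{equation}
There is an $L\le\lceil4\log(1/\te)\rceil$ such that for every input with $d(\Psi,\Phi)\le c_0/\sqrt{\max\{S,\log K\}}$ the output of $L$ iterations is within distance $\te$ of $\Phi$, except with probability $2\eta L$.
\end{theorem}

For $\te^2=\eta=1/K$ and a signal-to-noise ratio of order one we may take $\delta^{-2}$ of order $S\log K$. Up to $\log\log$ factors this gives the embedding dimension $m=O(S\log^4S\log^3K)$ of \cite{scte18}. We describe the idea here and give the full proof in the appendix.

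\begin{proof}[Proof Sketch]
Let $d(\Psi,\Phi)\le\eps$. For almost all signals thresholding finds the oracle support and signs. Up to a scalar, the mean of the oracle's contribution is $\phi_k$ minus the average of $P(\Psi_I)h$, where $h$ is the part of $\phi_k$ orthogonal to $\psi_k$. We have $\|h\|\le\eps$, and a few random atoms capture only a small part of a fixed vector, so this average is much shorter than $\eps$. Next let $T$ multiply the $\phi_k$-component of a vector by $\eps$. The projection in \eqref{eq:residual} followed by $T$ maps every atom of the support to a vector of length at most $3\eps$, so $TR_k(y)$ has a small second moment. Bernstein's inequality now shows that $T\bar\psi_k$ makes an angle of tangent at most $3/4$ with $\phi_k$. Undoing $T$ multiplies this tangent by $\eps$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusions}

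We have seen that local convergence of IcTKM, and with it of ITKrM, follows from the first two moments of one rescaled random vector per atom. The proof also separates the roles of the hypotheses. The embedding and the logarithmic part of the convergence radius enter only through the probability that thresholding fails, while the restriction $d(\Psi,\Phi)\le1/(32\sqrt S)$ is needed only for the mean. It would be interesting to see whether the same rescaling shortens the analyses for larger regions in \cite{pasc18} and for non-uniform supports in \cite{rusc23}.

\appendices
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact Statement and Proof of Theorem~\ref{th:main}}\label{app:exact}

We use the signal statistics of \cite{scte18},
\[
\gamma_{1,S}=\E\sum_{k\le S}c(k)\le\sqrt S,\qquad\gamma_{2,S}=\E\sum_{k\le S}c(k)^2\le1,\qquad C_r=\E w\le1,
\]
and the abbreviations
\[
\lambda=\frac{C_r\gamma_{1,S}}K,\qquad M=\max\{S,B+1\},\qquad\tau=1-\gamma_{2,S}+\min\{1,d\rho^2\}.
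\]
The limiting precision and the convergence radius are also those of \cite{scte18}:
\begin{align*}
\emin&=\frac{13K\sqrt{B+1}}{\lambda}\exp\left(-\frac{(\beta_S-2\delta/\sqrt S)^2}{72\nu^2}\right),
&\nu^2&=\max\{(\mu+\delta)^2,\rho^2(1+d\delta^2)\},\\
\emax&=\min\left\{\frac1{32\sqrt S},\ \frac{\Delta_S-2\delta}{9\sqrt B\,(\frac14+\sqrt{\log W})}\right\},
&W&=\frac{1392K(B+1)}{\lambda(\Delta_S-2\delta)}.
\end{align*}

\begin{theorem}\label{th:exact}
Let the signals follow \eqref{eq:model} with $S\le K/(98B)$, and run IcTKM with $(\delta,\eta)$-embeddings, where $2\delta<\min\{\beta_S\sqrt S,\Delta_S\}$. Let $\te>0$ satisfy $4\emin\le\te\le\emax$. If $d(\Psi,\Phi)\le\emax$, then for every $L\ge4\log(\emax/\te)$ the output of $L$ iterations is within distance $\te$ of $\Phi$, except with probability
\begin{equation}\label{eq:failure}
\eta L+2LK\exp\left(-\frac{C_r^2\gamma_{1,S}^2\,N\,\te^2}{128\,KM\,(\te+\tau)}\right).
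\end{equation}
\end{theorem}

We need Bernstein's inequality for vectors, see \cite[Theorem 3.4]{pi94}, in the following form. If $X_1,\dots,X_N$ are independent copies of a random vector $X$ with $\|X\|\le b$ and $\E\|X\|^2\le V$, then for $t>0$
\begin{equation}\label{eq:bernstein}
\P\Big(\Big\|\frac1N\sum_nX_n-\E X\Big\|\ge t\Big)\le2\exp\left(-\frac{Nt^2}{2(V+bt)}\right).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Let $\eps\in[\te,\emax]$ and $d(\Psi,\Phi)\le\eps$. We show that one iteration is likely to give $d(\bar\Psi,\Phi)\le\frac34\eps$. Let $q$ be the probability, given $\Gamma$, that $\hat I\ne I$ or $\sign(\ip{\psi_j}{y})\ne\sigma(j)$ for some $j\in I$. By Lemma~\ref{lem:thresh}, except with probability $\eta$ the embedding satisfies
\begin{equation}\label{eq:q}
q\,\sqrt{B+1}\le\lambda\eps/10 .
\end{equation}
Fix such a $\Gamma$ and an index $k$. Define the rescaling, the rescaled residual and its oracle version by
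\begin{equation}\label{eq:X}
T=\Id-(1-\eps)\phi_k\phi_k^*,\qquad X=TR_k(y),\qquad X^o=1_{\{k\in I\}}\,\sigma(k)\,T\,\Pi_I\,y,
\end{equation}
where $\Pi_I=\Id-P(\Psi_I)+P(\psi_k)$. Lemma~\ref{lem:moments} states that
\begin{equation}\label{eq:moments}
\|\E X^o-\lambda\eps\phi_k\|\le\frac{\lambda\eps}4\qquad\text{and}\qquad\E\|X^o\|^2\le\frac SK\,(9\eps^2+\tau).
\end{equation}
By \eqref{eq:ybound} and $\|T\|\le1$, both $X$ and $X^o$ have norm at most $b=\sqrt{B+1}$. They differ with probability at most $q$, and $\lambda b\le M/K$. Hence
\[
\|\E X-\lambda\eps\phi_k\|\le\frac{\lambda\eps}4+2bq\le\Big(\frac14+\frac15\Big)\lambda\eps,\qquad
\E\|X\|^2\le\E\|X^o\|^2+b^2q\le\frac MK\Big(9\eps^2+\tau+\frac\eps{10}\Big)=:V .
\]
We apply \eqref{eq:bernstein} with $t=\lambda\eps/8$. Since $\eps\le1/32$ we have $V+bt\le M(\eps+\tau)/K$. As $\frac14+\frac15+\frac18<\frac35$, it follows that
\begin{equation}\label{eq:ball}
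\|T\bar\psi_k-\lambda\eps\phi_k\|\le\tfrac35\lambda\eps\qquad\text{except with probability}\qquad
\zeta(\eps)=2\exp\left(-\frac{NK\lambda^2\eps^2}{128M(\eps+\tau)}\right).
\end{equation}
Write $\bar\psi_k=a\phi_k+u$ with $u\perp\phi_k$, so that $T\bar\psi_k=\eps a\phi_k+u$. A vector in the ball \eqref{eq:ball} makes an acute angle with $\phi_k$ whose sine is at most $3/5$, and whose tangent is therefore at most $3/4$. Thus $a>0$ and $\|u\|\le\frac34\eps a$. If $\vartheta$ denotes the angle between $\bar\psi_k$ and $\phi_k$, then
\[
\Big\|\frac{\bar\psi_k}{\|\bar\psi_k\|}-\phi_k\Big\|=2\sin\frac\vartheta2\le\tan\vartheta=\frac{\|u\|}a\le\frac34\eps .
\]
A union bound over $k$ gives $d(\bar\Psi,\Phi)\le\frac34\eps$ except with probability $\eta+K\zeta(\eps)\le\eta+K\zeta(\te)$.

We use this estimate, conditionally on the past, with $\eps=\max\{\te,(3/4)^l\emax\}$ for $l=0,\dots,L-1$. Since $(3/4)^4<1/e$ the final error is at most $\te$, and the failure probabilities add up to at most \eqref{eq:failure}.
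\end{proof}

The featured theorem is a special case.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Here $\beta_S=1/\sqrt S$, $\gamma_{1,S}=\sqrt S$ and $\Delta_S=\gamma_{2,S}=1$. Implied constants depend only on $B$, and we take $c_0\le 1/4$ small and $C_0$ large. From $S\le c_0^2\delta^{-2}\le c_0^2m\le c_0^2d\le c_0^2BK$ we get $S\le K/(98B)$. Jensen's inequality gives $C_r^{-2}\le1+d\rho^2=O(K)$. Hence $W=O(K^3)$ and $\emax\ge c_0/\sqrt{\max\{S,\log K\}}$, while \eqref{eq:small} yields
\[
\emin\le O(K^3)\,(\te/K^2)^{1/(1152c_0^2)}\le\te/4 .
\]
Next, $\log K\le\delta^{-2}$ implies
\[
\log(\ell/\delta)\le3\log(1/\delta)+\log(\ell/\log K)=O\big(\log(1/\delta)\sqrt{\ell/\log K}\big).
\]
Since $\log d=O(\log K)$, the bound on $m$ in \eqref{eq:mN} implies \eqref{eq:mjl}. Finally $M\le(B+1)\gamma_{1,S}^2$ and
\[
C_r^{-2}(\te+\tau)\le(1+d\rho^2)(\te+\min\{1,d\rho^2\})\le\te+3d\rho^2,
\]
so the bound on $N$ makes \eqref{eq:failure} at most $2\eta L$. If $\te\le\emax$ we apply Theorem~\ref{th:exact} with $L=\lceil4\log(\emax/\te)\rceil$. Otherwise the input already meets the target and we take $L=0$.
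\end{proof}

\begin{remark}[Comparison with the exact statement in \cite{scte18}]\label{rem:compare}
Theorem A.1 in \cite{scte18} assumes $S\le K/(98B)$, $\delta<\beta_S\sqrt S/4$, $\te\ge8\emin$ and $d(\Psi,\Phi)\le\emax$, where the last condition presupposes $2\delta<\Delta_S$. It further assumes $S\le1/(98\rho^2)$ and $K\exp(-1/(4741\mu^2S))\le1/(48(B+1))$, which we do not need. It asserts an error of at most $\te$ after $L=5\lceil\log(1/\te)\rceil$ iterations, except with probability
\begin{equation}\label{eq:old}
\eta L+6LK\exp\left(-\frac{C_r^2\gamma_{1,S}^2\,N\,\te^2}{576\,KM\,(\te+1-\gamma_{2,S}+d\rho^2)}\right).
\end{equation}
Since $4\cdot128\le576$, Theorem~\ref{th:exact} with target $\te/2$ gives this conclusion for all $\te\le2\emax$ and all $(\delta,\eta)$-embeddings. This covers every case in which the proof in \cite{scte18} applies, as we now explain.

(a) No upper bound on $\te$ is printed in the statement in \cite{scte18}. Its proof, however, assumes $\te\le1/(32\sqrt S)$ and needs $0.8\,\te\le\emax$ to keep the iterates inside the convergence radius. Without an upper bound the statement is false, see Remark~\ref{rem:counter}.

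(b) The embedding dimension in \cite{scte18} is of order $\delta^{-2}\log^2(1/\delta)\,\ell\log^2(\ell/\delta)\log d$. Its only purpose is to obtain a $(\delta,\eta)$-embedding from a quoted JL bound, and it implies \eqref{eq:mjl} whenever $\log(1/\eta)\le\log^2(1/\delta)\log^2(\ell/\delta)\log d$. A JL bound valid for all $\eta$ must contain a term of order $\log^2(1/\eta)$, as \eqref{eq:mjl} and \eqref{eq:mN} do. This is shown by a standard example. If $d\ge2m$ is a power of two, a Dirac comb with $s\approx\sqrt m$ spikes has only $d/s$ non-zero Fourier coefficients, so the Fourier embedding annihilates it with probability at least $2^{-s}(1-2/s)^m=e^{-O(\sqrt m)}$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Technicalities}\label{app:tech}

In Lemmata~\ref{lem:thresh} and~\ref{lem:moments} the hypotheses of Theorem~\ref{th:exact} are in force, $\eps\in[\te,\emax]$, and $\Psi$ is a fixed dictionary with $d(\Psi,\Phi)\le\eps$.

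\begin{lemma}[Compressed thresholding]\label{lem:thresh}
The bound \eqref{eq:q} holds with probability at least $1-\eta$ over the draw of $\Gamma$.
\end{lemma}

\begin{proof}
Put $f_k=\Gamma^*\Gamma\psi_k$, so that $\ip{\Gamma\psi_k}{\Gamma y}=\ip{f_k}{y}$. Except with probability $\eta$, \eqref{eq:jl} holds for all vectors $\psi_k$ and $\psi_k\pm\phi_j$. Polarisation and the bound on $\|\Gamma\|$ then give
\begin{equation}\label{eq:good}
|\ip{f_k-\psi_k}{\phi_j}|\le\delta\qquad\text{and}\qquad\|f_k\|^2\le1+d\delta^2\qquad\text{for all }j,k.
\end{equation}
Fix such a $\Gamma$, condition on $c$ and $p$, and write
\[
\ip{f_k}{y}/w=x(k)\ip{f_k}{\phi_k}+\xi_k,\qquad\xi_k=\sum_{j\ne k}x(j)\ip{f_k}{\phi_j}+\ip{f_k}{r}.
\]
For $j\ne k$ we have $|\ip{f_k}{\phi_j}|\le\mu+\delta+|\ip{\psi_k-\phi_k}{\phi_j}|$. The coefficients of the random signs in $\xi_k$ therefore have Euclidean norm at most $\mu+\delta+c(1)\sqrt B\eps$. The noise term has parameter at most $\nu$. So $\xi_k$ is subgaussian with squared parameter $5\kappa^2$, where $\kappa=\max\{\nu,c(1)\sqrt B\eps\}$. We compare $\xi_k$ with the gap
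\[
g=(1-\delta)c(S)-(1+\delta)c(S+1)\ge\max\{\beta_S-2\delta/\sqrt S,\ c(1)(\Delta_S-2\delta)\}\ge c(1)\eps .
\]
The tail bound gives $\P(|\xi_k|>3g/8)\le2e^{-g^2/(72\kappa^2)}$.

By \eqref{eq:good}, $1-\eps^2/2-\delta\le\ip{f_k}{\phi_k}\le1+\delta$. If $|\xi_k|\le3g/8$ for all $k$, then each value $|\ip{f_k}{y}|/w$ with $k\in I$ exceeds each value with $k\notin I$ by at least $g/4-c(S)\eps^2/2>0$, so $\hat I=I$. Moreover, for $k\in I$ the bound $|\xi_k|\le3g/8$ forces $\ip{f_k}{y}$ to have the sign $\sigma(k)$. Since \eqref{eq:good} is also true with $\psi_k$ in place of $f_k$, the same estimate applies to the $S$ signs of $\ip{\psi_k}{y}$, $k\in I$. A union bound with $2(K+S)\le5K$ and the lower bound on $g$ now yield
\[
q\le5K\max\left\{\exp\left(-\frac{(\beta_S-2\delta/\sqrt S)^2}{72\nu^2}\right),\ e^{-z^2}\right\},\qquad z=\frac{\Delta_S-2\delta}{9\sqrt B\,\eps}.
\]
It remains to check that both entries of the maximum are at most $\lambda\eps/(52K\sqrt{B+1})$. For the first this is the assumption $\emin\le\eps/4$. For the second, $\eps\le\emax$ gives $z\ge\frac14+\sqrt{\log W}$, so $z^2-z/4\ge\log W$ and
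\[
e^{-z^2}\le\frac{e^{-z/4}}W\le\frac2{Wz}=\frac{18\sqrt B\,\lambda\eps}{1392K(B+1)}\le\frac{\lambda\eps}{52K\sqrt{B+1}}.\qedhere
\]
\end{proof}

\begin{lemma}[Random subdictionaries]\label{lem:cond}
If $S\le K/(98B)$, then for every $k$
\[
\P\big(\|\Phi_I^*\Phi_I-\Id\|>1/2\ \big|\ k\in I\big)\le S\exp\left(-\frac1{32S\mu^2}\right).
\]
\end{lemma}

\begin{proof}
We may assume $\mu>0$ and put $\theta=1/(S\mu^2)$. Generate $I$ by setting $i_1=k$ and drawing $i_2,\dots,i_S$ uniformly without replacement from the other indices. Let
\[
F_t=(\phi_{i_1},\dots,\phi_{i_t},0,\dots,0)\in\R^{d\times S},\qquad v_t=F_{t-1}^*\phi_{i_t},\qquad U_t=(v_1,\dots,v_t,0,\dots,0)\in\R^{S\times S}.
\]
Then $v_1=0$, $\theta\|v_t\|^2\le1$, and the off-diagonal part of $F_t^*F_t$ is $U_t+U_t^*$. Starting from $A_0=0$, set $A_t=A_{t-1}+v_tv_t^*$ if $\|A_{t-1}\|\le1/16$, and $A_t=A_{t-1}$ otherwise. If $\|A_t\|\le1/16$ then no term has been skipped, so $A_t=U_tU_t^*$ and $\|U_t+U_t^*\|\le1/2$. It therefore suffices to bound $\P(\|A_S\|>1/16)$.

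Let $t\ge2$, write $\E'$ for the expectation given $i_1,\dots,i_{t-1}$, and suppose that $\|A_{t-1}\|\le1/16$. Then $\|F_{t-1}\|^2\le3/2$. Since $i_t$ is uniform on at least $K-S\ge97BS$ indices,
\[
\E'\,v_tv_t^*\preceq\frac{F_{t-1}^*\Phi\Phi^*F_{t-1}}{97BS}\preceq\frac{\Id}{64S}.
\]
We have $e^{\theta v_tv_t^*}\preceq\Id+2\theta v_tv_t^*$, because $e^s\le1+2s$ on $[0,1]$. The Golden-Thompson inequality, $\tr e^{G+H}\le\tr(e^Ge^H)$ for symmetric $G,H$, \cite[Section IX.3]{bh97}, now gives
\[
\E'\tr e^{\theta A_t}\le\tr\big(e^{\theta A_{t-1}}(\Id+2\theta\,\E'v_tv_t^*)\big)\le\Big(1+\frac\theta{32S}\Big)\tr e^{\theta A_{t-1}}.
\]
The resulting bound also holds if $\|A_{t-1}\|>1/16$, since then $A_t=A_{t-1}$. Hence $\E\tr e^{\theta A_S}\le Se^{\theta/32}$, and Markov's inequality yields $\P(\|A_S\|>1/16)\le Se^{\theta/32-\theta/16}$.
\end{proof}

\begin{lemma}[Moments of the oracle residual]\label{lem:moments}
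The vector $X^o$ defined in \eqref{eq:X} satisfies \eqref{eq:moments}.
\end{lemma}

\begin{proof}
We begin with the second moment. Let $k\in I$, so that $\|\Pi_I\|\le 1$. For $j\in I$ we have $\Pi_I\psi_j=\ip{\psi_k}{\psi_j}\psi_k$, and therefore
\[
\|T\Pi_I\phi_j\|\le\eps+\|T\psi_k\|\le2\eps+\|T\phi_k\|=3\eps .
\]
Averaging over the signs removes all cross terms, so
\[
\E_\sigma\|T\Pi_Iy\|^2=w^2\Big(\sum_jc(p(j))^2\|T\Pi_I\phi_j\|^2+\|T\Pi_Ir\|^2\Big)\le9\eps^2+\sum_{j>S}c(j)^2+\min\{1,\|r\|^2\}.
\]
The right-hand side is independent of $I$ and has mean at most $9\eps^2+\tau$. As $\P(k\in I)=S/K$, the second bound in \eqref{eq:moments} follows.

For the mean, write $\E_k$ for the expectation given $k\in I$. Let $h=\phi_k-P(\psi_k)\phi_k$, so that $h\perp\psi_k$ and $\|h\|\le\eps$. For $k\in I$ we have $\Pi_I\phi_k=\phi_k-P(\Psi_I)h$. Further $\E_\sigma[\sigma(k)y]=w\,c(p(k))\,\phi_k$, and given any support $I$ containing $k$ the factor $w\,c(p(k))$ has mean $C_r\gamma_{1,S}/S$. Thus
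\[
\E X^o=\lambda\,T\,\E_k[\Pi_I\phi_k]=\lambda\eps\phi_k-\lambda\,T\,\E_k[P(\Psi_I)h],
\]
and it suffices to show that $\E_k\|P(\Psi_I)h\|\le\eps/4$.

Bounding operator norms by Frobenius norms gives $\|\Psi\|\le\sqrt B+\eps\sqrt K$ and $\|\Psi_I-\Phi_I\|\le\eps\sqrt S\le1/32$. Since $h\perp\psi_k$, and each $j\ne k$ lies in $I$ with conditional probability $\frac{S-1}{K-1}\le\frac SK$,
\[
\E_k\|\Psi_I^*h\|\le\big(\E_k\|\Psi_I^*h\|^2\big)^{1/2}\le\sqrt{S/K}\,\|\Psi\|\,\eps\le\Big(\frac1{\sqrt{98}}+\frac1{32}\Big)\eps\le\frac{2\eps}{15}.
\]
If $\|\Phi_I^*\Phi_I-\Id\|\le1/2$, the smallest singular value of $\Psi_I$ is at least $1/\sqrt2-1/32\ge2/3$, and so $\|P(\Psi_I)h\|\le\frac32\|\Psi_I^*h\|$. Otherwise we use $\|P(\Psi_I)h\|\le\eps$. By Lemma~\ref{lem:cond} the second case has conditional probability at most
\[
Se^{-1/(32S\mu^2)}\le\emin\le1/20,
\]
where the first inequality follows from $\lambda\le1$, $\mu\le\nu$ and $0<\beta_S-2\delta/\sqrt S\le1/\sqrt S$. Altogether $\E_k\|P(\Psi_I)h\|\le\eps/5+\eps/20=\eps/4$.
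\end{proof}

This completes the proof of Theorems~\ref{th:exact} and~\ref{th:main}. We close with two remarks on their scope.

\begin{remark}[Complex inner products]\label{rem:complex}
With the Fourier embedding one may also threshold the moduli of the complex inner products. This affects only Lemma~\ref{lem:thresh}. To obtain \eqref{eq:good} we use \eqref{eq:jl} with distortion $\delta/2$ and include the vectors $\psi_k\pm\mathrm i\phi_j$. The theorem of Krahmer and Ward also holds over $\mathbb C$, see the final remarks in \cite{krwa11}, so this changes only the constant in \eqref{eq:mjl}. The real and imaginary parts of $\xi_k$ have squared parameters $V_1,V_2$ with $V_1+V_2\le5\kappa^2$, and $|\xi_k|>t$ forces one of the two parts to exceed its share $t\sqrt{V_i/(V_1+V_2)}$ in modulus. The tail bound therefore doubles. Since $4K+2S\le5K$, the rest of the proof is unchanged.
\end{remark}

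\begin{remark}[The target error must be bounded in terms of the radius]\label{rem:counter}
Let $K=98$, $S=1$, $\phi_k=e_k$, $r=0$, $\te=1/(4K)$ and $\eta=1/100$, and let $N\to\infty$. Take $c(1)-c(2)=1/N$, $c(3)=0$, $\delta=N^{-2}$, and $m=d$ so large that the dimension condition of \cite{scte18} holds. Then $\Gamma$ is an isometry and $\emin\to0$. For the input $\Psi=\Phi$ all printed hypotheses of \cite[Theorem A.1]{scte18} hold for large $N$, we have $L=30$, and \eqref{eq:old} tends to $0.3$. Nevertheless the target is missed with probability tending to one.

Indeed, for $S=1$ the bracket in \eqref{eq:residual} is the identity. After the first iteration the entries $\sqrt N\psi_i(j)$, $i\ne j\le K$, converge in law to independent non-degenerate Gaussians, and $\psi_i(i)=1-O_{\P}(1/N)$. With probability tending to one, the second iteration therefore assigns the signals near $\pm(e_i+se_j)/\sqrt2$, $s=\pm1$, to the atom $i$ exactly when $s=s_{ij}:=\sign(\psi_i(j)-\psi_j(i))$. In that iteration
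\[
\bar\psi_i=\frac{\sum_{j\ne i}(e_i+s_{ij}e_j)}{\sqrt2\,K(K-1)}+o_{\P}(1),\qquad\text{so}\qquad\sum_i\|\bar\psi_i\|=\sqrt{\frac K{2K-2}}+o_{\P}(1).
\]
Let $J(\Psi)=\E\|\Psi^*y\|_\infty$, and let $J_N$ be its empirical version on the current batch. Since $y$ takes only $4K(K-1)$ values, $J_N-J\to0$ in probability, uniformly in $\Psi$. Every iteration obeys the usual K-means monotonicity
\[
J_N(\Psi)=\sum_i\ip{\psi_i}{\bar\psi_i}\le\sum_i\|\bar\psi_i\|\le J_N(\bar\Psi).
\]
The final output thus has $J\ge\sqrt{K/(2K-2)}-o_{\P}(1)$. A dictionary within distance $\te$ of $\Phi$, on the other hand, has $J\le c(1)+\te$, which tends to the smaller value $1/\sqrt2+1/(4K)$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{aganjaneta13}
A.~Agarwal, A.~Anandkumar, P.~Jain, P.~Netrapalli, and R.~Tandon.
\newblock Learning sparsely used overcomplete dictionaries via alternating minimization.
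\newblock In {\em COLT 2014 (arXiv:1310.7991)}, 2014.

\bibitem{ahelbr06}
M.~Aharon, M.~Elad, and A.M. Bruckstein.
\newblock K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation.
\newblock {\em IEEE Transactions on Signal Processing}, 54(11):4311--4322, 2006.

\bibitem{ahwi02}
R.~Ahlswede and A.~Winter.
\newblock Strong converse for identification via quantum channels.
\newblock {\em IEEE Transactions on Information Theory}, 48(3):569--579, 2002.

\bibitem{argemamo15}
S.~Arora, R.~Ge, T.~Ma, and A.~Moitra.
\newblock Simple, efficient, and neural algorithms for sparse coding.
\newblock In {\em COLT 2015 (arXiv:1503.00778)}, 2015.

\bibitem{bh97}
R.~Bhatia.
\newblock {\em Matrix Analysis}.
\newblock Springer, 1997.

\bibitem{brdijura21}
S.~Brugiapaglia, S.~Dirksen, H.C. Jung, and H.~Rauhut.
\newblock Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs.
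\newblock {\em Applied and Computational Harmonic Analysis (arXiv:2005.06994)}, 53:231--269, 2021.

\bibitem{chda12}
S.~Chr\'etien and S.~Darses.
\newblock Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality.
\newblock {\em Statistics and Probability Letters (arXiv:1103.3063)}, 82(7):1479--1487, 2012.

\bibitem{grne10}
D.~Gross and V.~Nesme.
\newblock Note on sampling without replacing from a finite collection of matrices.
\newblock {\em arXiv:1001.2738}, 2010.

\bibitem{ho63}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{krwa11}
F.~Krahmer and R.~Ward.
\newblock New and improved Johnson-Lindenstrauss embeddings via the restricted isometry property.
\newblock {\em SIAM Journal on Mathematical Analysis (arXiv:1009.0744)}, 43(3):1269--1281, 2011.

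\bibitem{olsfield96}
B.A. Olshausen and D.J. Field.
\newblock Emergence of simple-cell receptive field properties by learning a sparse code for natural images.
\newblock {\em Nature}, 381:607--609, 1996.

\bibitem{pasc18}
M.C. Pali and K.~Schnass.
\newblock Dictionary learning -- from local towards global and adaptive.
\newblock {\em arXiv:1804.07101}.

\bibitem{pi94}
I.~Pinelis.
\newblock Optimum bounds for the distributions of martingales in Banach spaces.
\newblock {\em Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem{ru22}
S.~Ruetz.
\newblock {\em Compressed Sensing and Dictionary Learning with Non-uniform Support Distribution}.
\newblock PhD thesis, University of Innsbruck, 2022.

\bibitem{rusc23}
S.~Ruetz and K.~Schnass.
\newblock Convergence of alternating minimisation algorithms for dictionary learning.
\newblock {\em arXiv:2304.01768}, 2023.

\bibitem{sc15}
K.~Schnass.
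\newblock Convergence radius and sample complexity of ITKM algorithms for dictionary learning.
\newblock {\em Applied and Computational Harmonic Analysis (arXiv:1503.07027)}, 45(1):22--58, 2018.

\bibitem{scte18}
K.~Schnass and F.~Teixeira.
\newblock Compressed dictionary learning.
\newblock {\em arXiv:1805.00692}, 2018.

\bibitem{scva07}
K.~Schnass and P.~Vandergheynst.
\newblock Average performance analysis for thresholding.
\newblock {\em IEEE Signal Processing Letters}, 14(11):828--831, 2007.

\bibitem{tr08}
J.A. Tropp.
\newblock On the conditioning of random subdictionaries.
\newblock {\em Applied and Computational Harmonic Analysis}, 25(1):1--24, 2008.

\bibitem{tr11}
J.A. Tropp.
\newblock Freedman's inequality for matrix martingales.
\newblock {\em Electronic Communications in Probability}, 16:262--270, 2011.

\end{thebibliography}

\end{document}
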